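\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}

\begin{document}
\title{The Maximum Load of $(k,d)$-Choice:\\ Additive Bounds and the Heavily Loaded Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each round of the $(k,d)$-choice process samples $d$ of $n$ bins and allocates $k<d$ balls to the least loaded samples. Let $D=d/(d-k)$. For $n$ balls and all $1\le k<d\le n$, we determine the maximum load up to an additive constant. Such a bound was previously known only for bounded $D$. We also treat the heavily loaded case, which Park left open for $d<2k$. For $D\le n/\ln^4n$ and any $m\ge n$ balls, the maximum load equals the boundary of a one-bin optimal stopping problem plus an explicit double logarithm, up to a lower-order error. The error is $O(1)$ when $D\le(n/\ln^2n)^{1/3}$. If in addition $m\ge4nD^2\ln D$, then with high probability the maximum load is $\frac mn+\frac D2+\frac{\ln\ln n}{\ln(d-k+1)}+O(1)$.
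\end{abstract}

\section{Introduction}
When $n$ balls fall into $n$ bins chosen independently and uniformly at random (i.u.r.), the fullest bin receives about $\ln n/\ln\ln n$ of them \cite{RS}. Azar et al.\ \cite{ABKU} showed that taking the least loaded of $d\ge2$ random bins lowers this to $\ln\ln n/\ln d+O(1)$. Berenbrink et al.\ \cite{BCSV} proved that for any number of balls the same expression bounds the \emph{gap} between the maximum and the average load. Talwar and Wieder \cite{TW} gave a shorter proof of a slightly weaker bound. With only $1+\beta$ probes per ball, the $(1+\beta)$-choice process has a long-run gap of $\Theta(\ln n/\beta)$ when $\beta$ is bounded away from $1$ \cite{PTW,LS}. Ying et al.\ \cite{YSK} studied the sharing of probes within a batch in a queueing model.

Park \cite{Park} introduced the $(k,d)$-choice process, in which $k$ balls share $d$ probes. Put $s=d-k$ and $D=d/s$ (her $d_k$). Her main theorem concerns $n$ balls. It gives the maximum load as $\ln\ln n/\ln(s+1)+O(1)$ when $D$ is bounded, and as
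\[
\frac{\ln\ln n}{\ln(s+1)}+(1\pm o(1))\frac{\ln D}{\ln\ln D}
\]
when $D\to\infty$. For more than $n$ balls and $d\ge2k$, she places the gap between $\ln\ln n/\ln(s+1)-O(1)$ and $\ln\ln n/\ln\lfloor d/k\rfloor+O(1)$. She leaves the case $d<2k$ open. We know of no later improvement of these bounds.

We replace the multiplicative error in Park's theorem by an additive constant, and we extend the theorem to any number of balls when $D\le n/\ln^4n$. The main step is to locate a \emph{front}, the level above which at most about $n/D$ bins remain. Above the front, the number of bins decays doubly exponentially.

Several of our tools come from earlier work. Majorization and layered induction are from \cite{ABKU}, and the treatment of a round within the induction follows \cite{Park}. The hyperbolic cosine potential is from \cite{PTW}, and its use for discarding the distant past is from \cite{TW}. Fluid equations for load balancing go back to \cite{Mitz}. Our front resembles the free boundary of the Atlas model \cite{TT,CDSS}, and it is defined by a ratio of the Gittins type \cite{Git}. Averaging translates of a solution of a convex equation is a device of Krylov \cite{Kry}.

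Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:prop} collects properties of the process and of the front. Sections~\ref{sec:up} and~\ref{sec:lo} prove the upper and lower bounds. The remaining proofs are in Section~\ref{sec:lem}, and Section~\ref{sec:con} lists open questions.

\subsection{Main Results}
We use Park's description of the process in terms of heights. The \emph{height} of a ball is the load of its bin just after the ball arrives.
\begin{framed}
\noindent{\bf The $(k,d)$-choice process.} The bins start empty. In each round, $d$ balls are thrown one by one into bins chosen i.u.r. Then the $d-k$ highest of these balls are deleted.
\end{framed}
Let $M(k,d,m,n)$ be the maximum load after $m/k$ rounds, where $k$ divides $m$. Put
\[
\eps=1/D,\qquad t=m/n,\qquad \tau=td/k=t/(1-\eps).
\]
Thus an average bin is offered $\tau$ balls and keeps $t$ of them. Let $(\Pi_h)_{h\ge0}$ be a Poisson process of rate one. The \emph{front} is
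\begin{equation}\label{eq:front}
b_\eps(\tau)=\max\{y\in\mathbb Z:\ \E(\Pi_\sigma-y)^+>\eps\,\E\sigma\text{ for some stopping time }\sigma\le\tau\}.
\end{equation}
It depends only on $D$ and $t$. Implied constants are absolute unless we say otherwise, and $n$ is sufficiently large.

\begin{theorem}\label{thm:main}
Let $1\le k<d\le n$, $D\le n/\ln^4n$ and $m\ge n$. Put
\[
\Lambda=2+\frac{\ln D}{t},\qquad z=z(t)=1+\ln n\,\sqrt{\frac{D\min\{t,D^2\}}{n}} .
\]
With probability $1-O(1/\ln n)$,
\[
M(k,d,m,n)=b_\eps(\tau)+\log_{d-k+1}\frac{\ln(n/D)}{\ln\Lambda}+O(z).
\]
\end{theorem}

The next theorem evaluates the front.

\begin{theorem}\label{thm:front}
Let $D>1$, $t\ge1$ and $b=b_\eps(\tau)$.
\begin{enumerate}[(i)]
\item $\Omega(\min\{\sqrt t,D\})-O(1)\le b-t\le D/2$.
\item If $D\ge2$ and $t\le C\ln D$, then $b=\min\{y:\Pr(\Pi_\tau>y)\le\eps\}+O_C(1)$.
\item If $t/\ln D\to\infty$ and $t/D^2\to0$, then $b-t=(1+o(1))\sqrt{t\ln(D^2/t)}$.
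\item If $t\ge4D^2\ln D$, then $b=t+D/2+O(1)$.
\end{enumerate}
\end{theorem}

The error in Theorem~\ref{thm:main} is $O(1)$ whenever $D\min\{t,D^2\}\le n/\ln^2n$. By (i), it is always $O(1+(b-t)/\ln n)$. For $m=n$ the restriction on $D$ can be removed.

\begin{corollary}\label{cor:light}
Let $\ell(D)$ be the least positive integer $y$ with $y!\ge D$. For all $1\le k<d\le n$, with probability $1-o(1)$,
\[
M(k,d,n,n)=\ell(D)+\log_{d-k+1}\Big(1+\frac{\ln(n/D)}{\ln(2+\ln D)}\Big)+O(1).
\]
\end{corollary}

Both terms of Park's formula need correction at this precision. When $D\to\infty$, the difference $\ell(D)-\ln D/\ln\ln D$ is unbounded. If also $d-k$ is bounded, the double logarithm falls below $\ln\ln n/\ln(d-k+1)$ by an unbounded amount.

The following is immediate from Theorems~\ref{thm:main} and~\ref{thm:front}.

\begin{corollary}\label{cor:heavy}
Let $1\le k<d\le n$, $D\le(n/\ln^2n)^{1/3}$ and $m\ge\max\{n,4nD^2\ln D\}$. With probability $1-o(1)$,
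\[
M(k,d,m,n)=\frac mn+\frac{d}{2(d-k)}+\frac{\ln\ln n}{\ln(d-k+1)}+O(1).
\]
The upper bound holds for every $m\ge n$. If $D=O(1)$, so does the lower bound.
\end{corollary}

The case $D=O(1)$ includes all $d\ge2k$, so Park's lower bound in that range is the true value.

\subsection{Applications}
Park proposed $(k,d)$-choice for job scheduling and distributed storage, where the number of balls grows without limit. Suppose that such a system spends $d/k=1+\beta$ probes per ball, with $n^{-1/4}\le\beta\le1$. By Corollary~\ref{cor:heavy}, its long-run gap is $1/(2\beta)+\ln\ln n/\ln(\beta k+1)+O(1)$. Batches of size $k\ge(\ln n)/\beta$ therefore give a gap of $1/(2\beta)+O(1)$. For $\beta$ bounded away from $1$, this beats $(1+\beta)$-choice by a factor of order $\ln n$ at the same message cost.

\section{Model, Notations, and Definitions}\label{sec:model}
\subsection{The Model and Notations}
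We keep the symbols $s,D,\eps,t,\tau,\Lambda,z$ from above and add the following.
\begin{itemize}
\item $\A$ is the $(k,d)$-choice process, and $R=m/k$ is its number of rounds.
\item $L=\ln n$, $N=n/D$, $t_r=rk/n$ and $\tau_r=rd/n$.
\item For a load vector $x$ and $y\in\mathbb Z$, $\mu_y=\sum_i(x_i-y)^+$. For $y\ge0$ this counts the balls of height greater than $y$.
\item $\nu_y=\mu_{y-1}-\mu_y$ is the number of bins of load at least $y$. We write $\mu_y(r)$ and $\nu_y(r)$ for the values after round $r$.
\item For a sequence $g=(g_y)_{y\in\mathbb Z}$, we put $P_hg_y=\E g_{y-\Pi_h}$. Then $P_hP_{h'}=P_{h+h'}$.
\item For a random load vector and $\theta\ne0$, we put $\Phi^\theta_y=\theta^{-1}\ln\E e^{\theta\mu_y}$.
\end{itemize}
If $Z_y$ of the $d$ balls of a round have height greater than $y$, then
\begin{equation}\label{eq:round}
\mu_y(r)=\mu_y(r-1)+(Z_y-s)^+ .
\end{equation}
In Sections~\ref{sec:up} and~\ref{sec:lo}, and in the lemmas stated there, we assume $N\ge L^4$.

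\subsection{Definitions}
\begin{definition}
For $0<\eps<1$, the \emph{profile} $V$ is given by $V_y(\tau)=(1-\eps)\tau-y$ for $y\le0$, and by
\[
V_y(0)=0,\qquad \frac{d}{d\tau}V_y=(u_y-\eps)^+\qquad(y\ge1),
\]
where $u_y=V_{y-1}-V_y$. We set $b_\eps(0)=0$.
\end{definition}
The equations are solved one at a time for $y=1,2,\dots$. They form a fluid version of (\ref{eq:round}), in which $V$ stands for $\mu/n$ and $u$ for $\nu/n$.

\begin{definition}
For $D\ge2$, the \emph{grouped process} $\G$ throws its balls in groups of sizes $d_j=\lceil jD\rceil-\lceil(j-1)D\rceil$, $j=1,2,\dots$. It deletes one ball of each group, from a sampled bin whose load was largest at the start of the group. Each block of $s$ groups throws $d$ balls and is called a round.
\end{definition}

\section{Key Properties}\label{sec:prop}
\subsection{Properties of the Front}
Stopping times may refer to any filtration with respect to which $\Pi$ is a Poisson process. Part (a) below shows that this choice does not affect (\ref{eq:front}).

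\begin{lemma}\label{lem:V}
Let $0<\eps<1$, $\tau,h\ge0$ and $b=b_\eps(\tau)$.
\begin{enumerate}[(a)]
\item $0\le u_y\le u_{y-1}\le1$, $u_y(\tau)\le\Pr(\Pi_\tau\ge y)$, and $V_y(\tau)=\max_{\sigma\le\tau}\E[(\Pi_\sigma-y)^+-\eps\sigma]$. For $\tau>0$, the conditions $y\le b$, $V_y(\tau)>0$ and $u_y(\tau)>\eps$ are equivalent.
\item $1-u_y(\tau)\le(1-\eps)^{b+1-y}$ for $y\le b$.
\item $P_hV_y(\tau)\le V_y(\tau+h)+\eps h\Pr(y-\Pi_h\le b_\eps(\tau+h)+1)$.
\item $b_\eps(\tau+h)\ge b+\lfloor(1-\eps)h\rfloor$, and $b_\eps(p\tau)\ge\lfloor pb\rfloor$ for $0<p\le1$.
\item $b_{\eps(1+\theta)}(\tau)\ge b-\lceil\theta(1+\tau)\rceil$ if $\theta>0$ and $\eps(1+\theta)<1$.
\item $b\le(1-\eps)\tau+1/(2\eps)$. Also $b\le c\tau+\lambda^{-1}\ln(1+(c-1)/\eps)$ for $\lambda>0$ and $c=(e^\lambda-1)/\lambda$.
\end{enumerate}
\end{lemma}

For $\eps\le2/3$ and $\tau>0$, parts (f) and (d) give
\begin{equation}\label{eq:growth}
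b_\eps(\tau)=O(\tau+\ln(1/\eps)),\qquad b_\eps(\tau+h)\le(b_\eps(\tau)+1)(1+h/\tau).
\end{equation}
The front is nondecreasing in $\tau$ and nonincreasing in $\eps$. Suppose that $1/n\le\eps\le1/2$, that $\theta\le1/10$, and that $\eps'/\eps$ and $\tau'/\tau$ lie within $3\theta$ of $1$. Then (e) and (\ref{eq:growth}) give
\begin{equation}\label{eq:stab}
b_{\eps'}(\tau')=b_\eps(\tau)+O(1+\theta(\tau+L)).
\end{equation}

\begin{lemma}\label{lem:shape}
Let $\eps\le2/3$ and $b=b_\eps(\tau)$.
\begin{enumerate}[(a)]
\item If $\tau\le C\ln(1/\eps)$, then $\E(\Pi_\tau-b-1)^+=O_C(\eps)$ and $b=\min\{y:\Pr(\Pi_\tau>y)\le\eps\}+O_C(1)$.
\item For each $K\ge1$ there is $C_K\ge2$ such that, if $\tau\ge C_K\ln(1/\eps)$, then $V_{b-i}(\tau)=O_K(\eps e^{i/(2K)})$ for all integers $i\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Properties of $(k,d)$-choice}
\begin{lemma}\label{lem:ball}
Let $0<\theta<1$. Throw one ball i.u.r.\ into a bounded random load vector, and let hats denote the new values. Then
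\[
\hat\Phi^{\theta}\le P_{(1+\theta)/n}\Phi^\theta,\qquad \hat\Phi^{-\theta}\ge P_{(1-\theta)/n}\Phi^{-\theta}-\tfrac1{2n}.
\]
\end{lemma}

\begin{lemma}\label{lem:maj}
Let $\mathcal B$ be a process that starts empty, throws $d$ balls i.u.r.\ in each round, and deletes $s$ of these balls by any rule. There is a coupling in which $\mu^\A_y(r)\le\mu^{\mathcal B}_y(r)$ for all $y$ and $r$.
\end{lemma}
The lemma applies to $\G$ when $D\ge2$. When $D<2$ it applies to $(k,2k)$-choice, viewed as a process that ignores the last $d-2k$ balls of each round.

\begin{lemma}\label{lem:crude}
There is a constant $C_0\ge1$ with the following property. For $D\ge2$, after any given group, all loads of $\G$ are within $C_0DL$ of the average with probability at least $1-n^{-9}$.
\end{lemma}

\section{Upper Bound Analysis}\label{sec:up}
We first show that few balls lie above the front. We then bound the distance from the front to the fullest bin.

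\subsection{Upper Bound at the Front}
Let $D\ge2$ and $0<\theta\le L^{-2}$. Call a sequence $g$ \emph{admissible} if $g_{y-1}-g_y$ lies in $[0,n]$ and is nonincreasing in $y$. The sequence $\mu$ is always admissible. Put $H_a(u)=1-(1-u)^a$, fix $a=\frac34\lfloor D\rfloor$, and define
\[
T_jg_y=P_{\delta_j}g_y-(1-\theta)H_a\Big(\frac{g_{y-1}-g_y}{n}\Big),\qquad\delta_j=\frac{(1+\theta)d_j}{n}.
\]
The next lemma says that $\G$ stays near or below any sequence that grows at least as fast as these maps prescribe. When $\G$ is the process under discussion, $\mu(j)$ refers to the state after group $j$.

\begin{lemma}\label{lem:comp}
Let $W(0),\dots,W(J)$ be admissible, with $T_jW(j-1)\le W(j)+\zeta_j$, where $\zeta_j\ge0$ and $\theta\sum_j\zeta_j=O(1)$. Let $Y_0\le\dots\le Y_J\le y^*$ be integers, and suppose that $J\le n^2$ and $y^*-Y_0\le n^2$. Start $\G$ from a vector with $\mu_y(0)\le W_y(0)$ for $y\ge Y_0$. Let $\mathcal E$ be the event that
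\[
\mu_y(j)-W_y(j)\le12(Y_j-y)/\theta\qquad\text{for all $j<J$ and $y<Y_j$.}
\]
Then $\Pr\big(\mathcal E\text{ and }\mu_{y^*}(J)>W_{y^*}(J)+10L/\theta\big)=O(n^{-6})$.
\end{lemma}

We construct $W$ by averaging translates of a profile. For $0\le\kappa\le1/9$, put $n'=(1-\kappa)n$ and $\delta=(1+\theta)D/n$. Define $\eps'$ by
\[
\eps'n'\delta=(1-\theta)(1-3\kappa/4).
\]
Then $(1-2\theta)\eps\le\eps'\le\frac{33}{32}\eps$. Write $V',u',b'$ for the profile, its differences and the front with parameter $\eps'$. Let $\xi$ be an integer random variable, independent of $\Pi$, with
\[
\Pr(\xi\le x)=\big(1+e^{-(x+1/2)/K}\big)^{-1}\qquad(x\in\mathbb Z).
\]
It is symmetric about $0$. For an integer $y_0$, define
\[
W_y(j)=n'\,\E V'_{y-y_0+\xi-\Pi_{\eta_j}}(j\delta),\qquad \eta_j=(1+\theta)(\lceil jD\rceil-jD)/n .
\]

\begin{lemma}\label{lem:bar}
For a suitable absolute constant $K$, the sequences $W(j)$ are admissible and satisfy the following.
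\begin{enumerate}[(a)]
\item $T_jW(j-1)\le W(j)+\zeta_j$, where $\zeta_j\ge0$ and $\sum_{j\ge1}\zeta_j=O(L)$.
\item $W_y(j)\ge n'(g_j-y)^+$, where $g_j=y_0+(1-\eps')j\delta$.
\item If $j\delta\ge2C_K\ln D$, then $W_{y_0+b'(j\delta)}(j)=O(N)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:up1}
For every round $r$ there is an integer $y\le b_\eps(\tau_r)+O(z(t_r))$ such that $\mu^\A_y(r)=O(z(t_r)N)$ with probability $1-O(n^{-6})$.
\end{theorem}
\begin{proof}
Write $t,\tau,z$ for $t_r,\tau_r,z(t_r)$. If $D\le2$, then $b_\eps(\tau)=t+O(1)$ by Lemma~\ref{lem:V}(d,f), and $N=\Theta(n)$ and $z=O(1)$. So Lemma~\ref{lem:maj} reduces the case $D<2$ to the case $D=2$. Assume $D\ge2$.

\medskip\noindent{\bf Case 1: $\tau\le2C_K\ln D$.}
Ignore the deletions, and apply Lemma~\ref{lem:ball} with $\theta=1/L$ to all $rd$ balls. By Markov's inequality, for each $y$,
\begin{equation}\label{eq:single}
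\Pr\big(\mu_y(r)>n\E(\Pi_{\tilde\tau_r}-y)^++6L^2\big)\le n^{-6},\qquad\tilde\tau_r=(1+1/L)\tau_r .
\end{equation}
Take $y=b_\eps(\tilde\tau_r)+1$, which is $b_\eps(\tau)+O(1)$ by (\ref{eq:stab}). Lemma~\ref{lem:shape}(a) gives $\mu_y(r)=O(N)$.

\medskip
In the other cases $\tau>2C_K\ln D$, so $t\ge1$. By Lemma~\ref{lem:maj} it suffices to study $\G$. We choose
\begin{equation}\label{eq:theta}
\theta=\sqrt{\frac{D}{n\min\{t,D^2\}}},\qquad\text{so that}\qquad \frac L\theta\le zN\quad\text{and}\quad\theta L\min\{t,D^2\}\le z .
\end{equation}
Note that $\theta\le L^{-2}$. Let $\bar x_j$ denote the average load after group $j$.

\medskip\noindent{\bf Case 2: $t\le4D^2\ln D$.}
Take $\kappa=0$, $y_0=1$, $J=rs$ and $Y_j=0$. Then $n(1-\eps')\delta\ge D-1$, so $g_j\ge\bar x_j$. For $y\le0$ we have $\mu_y(j)=n(\bar x_j-y)\le W_y(j)$. Thus $\mathcal E$ always holds, and so does the initial condition.

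We have $J\delta=(1+\theta)\tau$. Put $y^*=1+b'(J\delta)$. By (\ref{eq:stab}) and (\ref{eq:theta}), $y^*=b_\eps(\tau)+O(z)$. Both $J=O(nDL)$ and $y^*=O(D^2L)$ are at most $n^2$. Lemmas~\ref{lem:comp} and~\ref{lem:bar} give $\mu_{y^*}(J)\le O(N)+10L/\theta=O(zN)$.

\medskip\noindent{\bf Case 3: $t>4D^2\ln D$.}
Here we use a sequence $W$ that starts high and rises slightly more slowly than the average load. We have $\theta=(nD)^{-1/2}$. Take $\kappa=12\theta D=o(1)$, so that $\kappa n=12/\theta$. Put
\[
L_0=C_0DL,\qquad A=4\kappa(L_0+1)=O(z),\qquad r_1=\min\{r,\lceil L_0n/(\theta d)\rceil\}.
\]
Consider only the last $r_1$ rounds, and renumber their groups $1,\dots,J$. Then $J\le n^2$ and $J\delta\ge2C_K\ln D$. Let $y_0$ be the least integer for which $g_J\ge t+A+1$. Since $\theta\le\kappa$,
\[
n(1-\eps')\delta=(1+\theta)D-(1-\theta)\Big(1+\frac{\kappa}{4(1-\kappa)}\Big)\le D-1-\theta D .
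\]
Also $\bar x_J=t$ and $\bar x_J-\bar x_j\ge((J-j)(D-1)-1)/n$. Hence
\begin{equation}\label{eq:above}
g_j\ge\bar x_j+A+(J-j)\theta D/n .
\end{equation}

By Lemma~\ref{lem:crude}, with probability $1-O(n^{-7})$ all loads are within $L_0$ of $\bar x_j$ for all $0\le j\le J$. Suppose this holds, and put $Y_j=\lfloor\bar x_j-L_0\rfloor$. Note that $n'A\ge2\kappa n(L_0+1)$. For $y<Y_j$, Lemma~\ref{lem:bar}(b) gives
\[
\mu_y(j)-W_y(j)\le n(\bar x_j-y)-n'(\bar x_j+A-y)\le\kappa n(Y_j-y).
\]
So $\mathcal E$ holds.

Next let $x^*$ be the maximum load at $j=0$. If $r_1=r$, then $x^*=\bar x_0=0$. Otherwise $J\theta D/n\ge L_0$. In both cases (\ref{eq:above}) gives $g_0\ge x^*+A$. For $Y_0\le y<x^*$ we get
\[
\mu_y(0)-W_y(0)\le\kappa n(x^*-y)-n'A\le0,
\]
and for $y\ge x^*$ we have $\mu_y(0)=0$. So the initial condition holds as well.

Put $y^*=y_0+b'(J\delta)$. By Lemma~\ref{lem:V}(d,f),
\[
t\le y^*\le g_J+1/(2\eps')\le t+D/2+O(z).
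\]
By Theorem~\ref{thm:front}(iv), this is $b_\eps(\tau)+O(z)$. Also $y^*-Y_0\le JD/n+O(DL)\le n^2$. Lemmas~\ref{lem:comp} and~\ref{lem:bar} again give $\mu_{y^*}(J)=O(zN)$.
\end{proof}

\subsection{Upper Bound above the Front}
\begin{theorem}\label{thm:up2}
With probability $1-O(1/L)$, we have $M(k,d,m,n)\le b_\eps(\tau)+\log_{s+1}(\ln N/\ln\Lambda)+O(z)$.
\end{theorem}
\begin{proof}
Let $r_0$ be the last round with $t-t_{r_0}\ge4C_0DL$, or $0$ if there is none. Then $R-r_0<n^2$. For an integer $Y\ge t$ to be chosen, put $Y_r=Y-\lfloor(t-t_r)/2\rfloor$. By Lemmas~\ref{lem:maj} and~\ref{lem:crude}, with probability at least $1-n^{-9}$ no load exceeds $Y_{r_0}$ after round $r_0$. We run a layered induction along the moving level $Y_r$.

\medskip\noindent{\bf Part A: the base.}
We find $Y=b_\eps(\tau)+O(z)$ and $\gamma\le1/2$, with $\ln(1/\gamma)=\Omega(\ln\Lambda)$, such that with probability $1-O(n^{-4})$,
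\begin{equation}\label{eq:base}
\nu_{Y_r}(r)\le\gamma N/1000\qquad(r_0<r\le R).
\end{equation}
Let $\Lambda_0$ be a large constant. If $\Lambda\le\Lambda_0$, take $\gamma=1/2$. By Lemma~\ref{lem:V}(d), $b_\eps(\tau_r)\le b_\eps(\tau)-\lfloor t-t_r\rfloor$. So (\ref{eq:base}) follows from Theorem~\ref{thm:up1} and the inequality $\nu_{y+j}\le\mu_y/j$.

Suppose that $\Lambda>\Lambda_0$. Then $D\ge2$ and $\tilde\tau:=\tilde\tau_R\le3t\le\ln D$. Put $y=b_\eps(\tilde\tau)+1$ and $\rho=(y+1)/\tilde\tau$. Taking $\sigma=\tilde\tau$ in (\ref{eq:front}) gives
\[
e^{-\tilde\tau}\rho^{-(y+1)}\le\Pr(\Pi_{\tilde\tau}=y+1)\le\eps\tilde\tau .
\]
Hence $\ln D\le\tilde\tau(2+\rho^2)$, and so $\rho^2\ge\Lambda/6$. Beyond $y$, successive Poisson probabilities drop by a factor of at least $\rho$. Lemma~\ref{lem:shape}(a) therefore gives $\E(\Pi_{\tilde\tau}-y-2)^+=O(\eps/\Lambda)$.

Take $Y=y+3$, which is $b_\eps(\tau)+O(1)$ by (\ref{eq:stab}). Since $Y-Y_r\le\tilde\tau-\tilde\tau_r$, Jensen's inequality gives $\E(\Pi_{\tilde\tau_r}-Y_r+1)^+\le\E(\Pi_{\tilde\tau}-Y+1)^+$. Now (\ref{eq:single}) yields
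\[
\nu_{Y_r}(r)\le\mu_{Y_r-1}(r)\le O(N/\Lambda)+6L^2=O(N/\Lambda).
\]
The constant does not depend on $\Lambda_0$. So we may take $\gamma=\Lambda^{-1/2}$.

\medskip\noindent{\bf Part B: the induction.}
Put $\gamma_j=\gamma^{(s+1)^j}$ and $J=\lceil12L\rceil$. Let $B_j=\max\{\gamma_jN/1000,10L\}$ for $0\le j\le J$, and $B_j=0$ for $j>J$. Let $j^*$ be the least $j\ge0$ with $\gamma_j\le1/N$. Then
\[
j^*\le\log_{s+1}(\ln N/\ln\Lambda)+O(1)\le L .
\]

Fix $r_0<r\le R$ and $0\le j<J$, and put $y=Y_r+j$. In a round $r'\in(r_0,r]$, write $y=Y_{r'}+j'$, so that $j'\ge j$. Each value of $j'$ occurs in at most $2n/k+1\le5N$ rounds, because $d\le2ks$. \emph{Mark} a ball of round $r'$ if, when it is thrown, at most $B_{j'}$ bins have load at least $y$ and it lands in one of them. Here the loads include the earlier balls of the round. Let $X_{r'}$ be the number of marked balls, and put $S_{r,j}=\sum_{r'}(X_{r'}-s)^+$.

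If $Z_y>s$ in round $r'$, then every deleted ball has height greater than $y$, so the deletions do not change $\nu_y$. If also $\nu_y(r')\le B_{j'}$, then all $Z_y$ balls are marked. By (\ref{eq:round}),
\begin{equation}\label{eq:marked}
\mu_y(r)\le S_{r,j}\quad\text{if $\mu_y(r_0)=0$ and $\nu_y(r')\le B_{j'}$ for all $r'\in(r_0,r]$.}
\end{equation}

Given the past, $X_{r'}$ is dominated by a binomial variable with $d$ trials and mean $sw$, where $w=B_{j'}/N\le1/2000$. For $i\ge s$, such a variable is at least $i$ with probability at most $(sw)^i/i!\le(ew)^i$. So the conditional expectation of $e^{(X_{r'}-s)^+}$ is at most $1+2e(ew)^{s+1}$. Therefore
\[
\ln\E e^{S_{r,j}}\le10eN\sum_{j'=j}^J\Big(\frac{eB_{j'}}N\Big)^{s+1}\le\frac{20e^3}{10^6}\gamma_{j+1}N+O(L^3/N)\le\frac{B_{j+1}}2 .
\]
Thus $\Pr(S_{r,j}>B_{j+1})\le n^{-5}$, and with probability $1-O(1/n)$ we have $S_{r,j}\le B_{j+1}$ for all these pairs $(r,j)$.

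On the events described so far, we claim that $\nu_{Y_r+j}(r)\le B_j$ for all $r_0<r\le R$ and $j\ge0$. We use induction on $r$ and, for fixed $r$, on $j$. The case $j=0$ is (\ref{eq:base}). For $j<J$, the hypothesis and (\ref{eq:marked}) give
\[
\nu_{Y_r+j+1}(r)\le\mu_{Y_r+j}(r)\le B_{j+1}.
\]
In particular $\mu_{Y_r+j^*}(r)\le10L$. So no load exceeds $Y_r+J$, which proves the claim for $j>J$.

\medskip\noindent{\bf Part C: the last layer.}
By (\ref{eq:marked}), $\mu_{Y+j^*}(R)\le S_{R,j^*}$. Since $B_{j'}\le10L$ for $j'\ge j^*$,
\[
\Pr(S_{R,j^*}>0)\le5N(J+1)(10eL/N)^2=O(1/L).
\]
So the maximum load is at most $Y+j^*$ with probability $1-O(1/L)$.
\end{proof}

\section{Lower Bound on the Maximum Load}\label{sec:lo}
\subsection{Lower Bound at the Front}
\begin{theorem}\label{thm:lo1}
For every round $r$ with $t_r\ge1/2$, there is an integer $Y\ge b_\eps(\tau_r)-O(z(t_r))$ such that $\mu_Y(r)\ge N$ with probability at least $1-1/n$.
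\end{theorem}
\begin{proof}
Write $t,\tau,z$ for $t_r,\tau_r,z(t_r)$. If $D<2$, take $Y=\lfloor t\rfloor-1$. Otherwise choose $\theta$ as in (\ref{eq:theta}), and put
\[
r_1=\min\{r,\lceil4D^2(\ln D)n/k\rceil\},\qquad y_0=\lfloor t_{r-r_1}\rfloor .
\]
Then $\tau_{r_1}=O(L\min\{t,D^2\})$. Also $y_0+b_\eps(\tau_{r_1})\ge b_\eps(\tau)-O(1)$. This is trivial if $r_1=r$, and it follows from Theorem~\ref{thm:front}(iv) if $r_1<r$.

Let $\phi(i)$ be the sequence $\Phi^{-\theta}$ after round $r-r_1+i$, and put $\delta=(1-\theta)d/n$. The average load is at least $y_0$ throughout, so $\phi_y(i)\ge n(y_0-y)^+$. The deletions of a round lower $\mu_y$ by at most $s$, so Lemma~\ref{lem:ball} gives
\[
\phi(i+1)\ge P_\delta\phi(i)-s-d/(2n).
\]
Hence $\phi_{y-\Pi_{i\delta}}(r_1-i)-i(s+d/(2n))$ is a supermartingale in $i$.

In this proof, let $V'$ and $b'$ be the profile and the front with parameter $\eps'=\eps/(1-\theta)$ at time $r_1\delta$. Note that $s=n\eps'\delta$. Let $\sigma$ attain $V'_{y-y_0}$ in Lemma~\ref{lem:V}(a). Stopping the supermartingale at $\lceil\sigma/\delta\rceil$ gives
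\[
\phi_y(r_1)\ge n\E(\Pi_\sigma-y+y_0)^+-s(\E\sigma/\delta+1)-\tau_{r_1}/2=nV'_{y-y_0}-s-\tau_{r_1}/2 .
\]
By Markov's inequality, $\mu_y(r)\ge\phi_y(r_1)-L/\theta$ with probability at least $1-1/n$.

Take $Y=y_0+b'-i$ with $i=\lceil Cz\rceil$. By (\ref{eq:stab}), $Y\ge b_\eps(\tau)-O(z)$ for any constant $C$. By Lemma~\ref{lem:V}(b),
\[
nV'_{b'-i}\ge n\sum_{l=1}^i\big(1-(1-\eps')^l\big)=\Omega\big(\min\{Ni^2,ni\}\big).
\]
Each of $Nz^2$ and $nz$ is at least $\max\{zN,\,L\min\{t,D^2\}\}$. Also $s\le N$ and $L/\theta\le zN$. So for a large constant $C$, the last display exceeds $N+s+\tau_{r_1}/2+L/\theta$.
\end{proof}

\subsection{Lower Bound above the Front}
\begin{theorem}\label{thm:lo2}
With probability $1-O(1/n)$, we have $M(k,d,m,n)\ge b_\eps(\tau)+\log_{s+1}(\ln N/\ln\Lambda)-O(z)$.
\end{theorem}
\begin{proof}
Let $r=R-\lfloor n/(k\Lambda)\rfloor$, so that $t_r\ge t-1/\Lambda\ge1/2$. By Lemma~\ref{lem:V}(f), $b_\eps(\tau)=O(t+\ln D)=O(\Lambda t)$. Lemma~\ref{lem:V}(d) then gives $b_\eps(\tau_r)\ge b_\eps(\tau)-O(1)$. By Theorem~\ref{thm:lo1}, we may assume that $\mu_Y(r)\ge N$, where $Y\ge b_\eps(\tau)-O(z)$.

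Define
\[
w_1=\tfrac12,\qquad w_{i+1}=\Big(\frac{w_i}{100\cdot2^i\Lambda}\Big)^{s+1},
\]
and let $i^*$ be the largest $i$ with $w_i\ge N^{-1/2}$. The increments of $(s+1)^{-i}\ln(1/w_i)$ sum to $O(\ln\Lambda)$. Hence $i^*\ge\log_{s+1}(\ln N/\ln\Lambda)-O(1)$.

Say that \emph{layer $i$ is reached} when $\nu_{Y+i}\ge Nw_i$. We have $\mu_{Y+i}=\sum_{j>i}\nu_{Y+j}$ and $\sum_{j>i}w_j\le2w_{i+1}$. So if $\mu_{Y+i}\ge2Nw_{i+1}$, some layer $j>i$ is reached. In particular, some layer $j\ge1$ is reached after round $r$.

Suppose that layer $i<i^*$ is reached, and run $\lfloor2^{-i}n/(k\Lambda)\rfloor$ more rounds. By (\ref{eq:round}), a round increases $\mu_{Y+i}$ if at least $s+1$ of its balls land in bins of load at least $Y+i$. Given the past, this has probability at least
\[
\binom d{s+1}(\eps w_i)^{s+1}(1-\eps w_i)^d\ge\Big(\frac{sw_i}{s+1}\Big)^{s+1}e^{-s}\ge\Big(\frac{w_i}6\Big)^{s+1}.
\]
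Since $n/k\ge N/s\ge N2^{-s}$, the number of such rounds dominates a binomial variable with mean at least
\[
\frac{N}{2^i\Lambda}\Big(\frac{w_i}{12}\Big)^{s+1}-1\ge4Nw_{i+1}\ge4\sqrt N .
\]
By a Chernoff bound, $\mu_{Y+i}\ge2Nw_{i+1}$ after these rounds, except with probability $e^{-\sqrt N/2}\le e^{-L^2/2}$. A higher layer is then reached.

We repeat this step. Each index $i$ is used at most once, so at most $R-r$ rounds are needed. As $i^*=O(\ln L)$, with probability $1-O(1/n)$ some layer $j\ge i^*$ is reached. The maximum load is then at least $Y+i^*$.
\end{proof}

Theorems~\ref{thm:up2} and~\ref{thm:lo2} together prove Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:light}}
First let $D\le n/L^4$, so that $z(1)=O(1)$. It suffices to show that $b_\eps(\tau)=\ell(D)+O(1)$. For bounded $D$ this is Theorem~\ref{thm:front}(i). For large $D$ we have $\tau=1+O(1/D)$, so $\Pr(\Pi_\tau\ge y)=\Theta(1/y!)$ for $y\le D$. Theorem~\ref{thm:front}(ii) then applies.

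Now let $D>n/L^4$, and put $\ell=\ell(n)=\Theta(L/\ln L)$. Then $(\ell-6)!\le n/L^{5-o(1)}$, so $\ell(D)=\ell+O(1)$. The second term of the corollary is $O(1)$. In total, only $n/(D-1)\le2L^4$ balls are deleted.

The expected number of bins that are offered more than $\ell$ balls is at most $n\tau^{\ell+1}/(\ell+1)!=o(1)$. This proves the upper bound. For the lower bound, apply Lemma~\ref{lem:ball} with $\theta=1/L$ to the first $n$ balls thrown, ignoring deletions. With probability at least $1-1/n$,
\[
\mu_{\ell-7}\ge n\Pr(\Pi_{1-\theta}=\ell-6)-\tfrac12-L^2\ge L^{5-o(1)} .
\]
This exceeds the number of deletions, so some final load exceeds $\ell-7$. \qed

\section{Proof of Lemmas}\label{sec:lem}
This section also proves Theorem~\ref{thm:front}. That proof uses only Lemmas~\ref{lem:V} and~\ref{lem:shape}.

\subsection{Proof of Lemma~\ref{lem:V}}
{\bf Part (a).} Put $f(u)=(u-\eps)^+$. We have $u_y=1$ for $y\le0$. For $y\ge1$ we have $u_y(0)=0$ and $\dot u_y=f(u_{y-1})-f(u_y)$. Induction on $y$ and comparison of scalar differential equations show that $0\le u_y\le u_{y-1}$ and that $u_y$ is nondecreasing in time. It follows that $\dot u_y\le u_{y-1}-u_y$, and hence that $u_y(\tau)\le\Pr(\Pi_\tau\ge y)$. It also follows that, for $\tau>0$, $V_y(\tau)>0$ exactly when $u_y(\tau)>\eps$.

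The process $V_{y-\Pi_h}(\tau-h)-\eps h$, $0\le h\le\tau$, has drift $-(\eps-u_{y-\Pi_h}(\tau-h))^+$. So it is a supermartingale. Since $V_y\ge(-y)^+$, we get $V_y(\tau)\ge\E[(\Pi_\sigma-y)^+-\eps\sigma]$ for every $\sigma\le\tau$. Equality holds if we stop when $V_{y-\Pi_h}(\tau-h)=0$ or $h=\tau$, because the drift vanishes until then.

\medskip\noindent{\bf Part (b).} Put $v_y=1-u_y$. We show by induction on $y$ that $v_{y-1}\le(1-\eps)v_y$ whenever $u_{y-1}\ge\eps$. This is trivial for $y\le1$. For $y\ge2$, we have $v_y=1$ until $u_{y-1}$ reaches $\eps$, so the inequality holds at that moment. Afterwards $\dot v_{y-1}=v_{y-2}-v_{y-1}$ and $\dot v_y\ge v_{y-1}-v_y$. So $\chi_y=(1-\eps)v_y-v_{y-1}$ satisfies $\dot\chi_y\ge\chi_{y-1}-\chi_y\ge-\chi_y$, and it stays nonnegative. Iterating downward from $v_{b+1}\le1$ proves (b).

\medskip\noindent{\bf Part (c).} Since $\dot V_y=V_{y-1}-V_y-\min\{u_y,\eps\}$ for all $y$,
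\[
V(\tau+h)=P_hV(\tau)-\int_0^hP_{h-v}\min\{u(\tau+v),\eps\}\,dv .
\]
Up to time $\tau+h$ we have $u_y=0$ for $y>b_\eps(\tau+h)+1$. This gives (c).

\medskip\noindent{\bf Part (d).} Put $j=\lfloor(1-\eps)h\rfloor$. For $\tau=0$, the first claim follows by taking $\sigma=h$. For $\tau>0$, it follows from $V_{y+j}(\tau+h)\ge V_y(\tau)$. This inequality holds for $y\le0$ because (a) gives $V_y(\tau)\ge(1-\eps)\tau-y$ for all $y$. It extends to $y\ge1$ by induction and comparison.

For the second claim, let $\sigma$ satisfy the inequality in (\ref{eq:front}) for $y=b$. Keep each point of $\Pi$ independently with probability $p$, and call the result $\Pi'$. We may take $\sigma$ to depend on $\Pi$ alone, by the proof of (a). Conditioning on $\Pi$ and using Jensen's inequality,
\[
\E(\Pi'_\sigma-pb)^+\ge p\,\E(\Pi_\sigma-b)^+>\eps\,\E(p\sigma).
\]
Rescaling time by $p$ turns $\Pi'$ into a process of rate one and $\sigma$ into $p\sigma\le p\tau$.

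\medskip\noindent{\bf Part (e).} Take the same $\sigma$. The strong Markov property at the $(b+1)$st point gives $\E(\Pi_\sigma-b)^+\le(1+\tau)\Pr(\Pi_\sigma>b)$. Hence, for $j\ge0$,
\[
\E(\Pi_\sigma-b+j)^+\ge\Big(1+\frac j{1+\tau}\Big)\E(\Pi_\sigma-b)^+ .
\]
Take $j=\lceil\theta(1+\tau)\rceil$.

\medskip\noindent{\bf Part (f).} Let $\lambda_0>0$ solve $1-e^{-\lambda_0}=(1-\eps)\lambda_0$. Then $\lambda_0\ge2\eps$. For $X=\Pi_\sigma-(1-\eps)\sigma$, optional stopping gives $\E e^{-\lambda_0X}=1$ and $\E X=\eps\E\sigma$. So
\[
\eps\E\sigma=\E\big[X+(e^{-\lambda_0X}-1)/\lambda_0\big]\ge\E(X-1/\lambda_0)^+ .
\]
This is at least $\E(\Pi_\sigma-y)^+$ when $y\ge(1-\eps)\tau+1/\lambda_0$, which proves the first bound.

For the second bound, put $X=\Pi_\sigma-c\sigma$ and $A=(c-1)/\eps$. Then $\E e^{\lambda X}=1$ and $\E X=-(c-1)\E\sigma$. So
\[
\eps\E\sigma=\E\,\frac{e^{\lambda X}-1-\lambda X}{A\lambda}\ge\E\big(X-\lambda^{-1}\ln(1+A)\big)^+ .
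\]
The inequality holds pointwise, because $x-(e^{\lambda x}-1-\lambda x)/(A\lambda)$ is largest at $x=\lambda^{-1}\ln(1+A)$. We conclude as before. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}
By Stirling's formula, if $0<\gamma\le1$, $\gamma h\ge1$ and $j=\lceil(1+2\gamma)h\rceil$, then
\begin{equation}\label{eq:pmf}
\Pr(\Pi_h=j)\ge\frac{e^{-(j-h)^2/h}}{e\sqrt j}\ge\frac{e^{-9\gamma^2h}}{e\sqrt j}.
\end{equation}

\noindent{\bf Part (a).} Assume $C\ge1$, and put $y=b+1$. Taking $\sigma=\tau$ gives $\E(\Pi_\tau-y)^+\le\eps\tau$. This proves the first claim when $\tau$ is bounded in terms of $C$.

For larger $\tau$, it gives $\Pr(\Pi_\tau=j)\le\tau e^{-\tau/C}$ for all $j>y$. By (\ref{eq:pmf}) with $\gamma=(10C)^{-1/2}$, we get $y\ge(1+2\gamma)\tau$. For a constant $A\ge4$, let $\sigma$ be the first time that $\Pi_h\le(1+\gamma)h-A$, or $\tau$ if that is earlier. Optional stopping gives $\gamma\E\sigma\le A$.

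Condition on $\Pi_\tau=j>y$. Stopping early during $[i,i+1)$ requires $i\ge A/2-1$ and $\Pi_i\le(1+\gamma)i$. Here $\Pi_i$ is binomial with mean at least $(1+2\gamma)i$, so this has probability $e^{-\Omega(\gamma^2i)}$. For large $A=A(C)$, these probabilities sum to at most $1/2$. Hence
\[
\E(\Pi_\tau-y)^+\le2\E(\Pi_\sigma-y)^+\le2\eps\E\sigma=O_C(\eps).
\]

Let $q=\min\{j:\Pr(\Pi_\tau>j)\le\eps\}$. Lemma~\ref{lem:V}(a) gives $b\le q$. Conversely, we have $\Pr(\Pi_\tau>y)=O_C(\eps)$ and $\Pr(\Pi_\tau>j+1)\le\frac\tau{j+2}\Pr(\Pi_\tau>j)$. Since $\tau$ is bounded or $y\ge(1+2\gamma)\tau$, it follows that $q\le b+O_C(1)$.

\medskip\noindent{\bf Part (b).} Put $\gamma=1/(20K)$. For large $C_K$, Lemma~\ref{lem:V}(f) with $\lambda=\gamma/2$ gives $b+1\le(1+\gamma)\tau$. Let $h=(i+2)/\gamma$, $j=\lceil(1+2\gamma)h\rceil$ and $y=b_\eps(\tau+h)+1$. By (\ref{eq:growth}), $y\le b+2+(1+\gamma)h$, so $y-j\le b-i$. Since $V_y(\tau+h)=0$, Lemma~\ref{lem:V}(c) gives $\Pr(\Pi_h=j)V_{b-i}(\tau)\le\eps h$. By (\ref{eq:pmf}), $V_{b-i}(\tau)=O_K(\eps(i+2)^{3/2}e^{9\gamma i})$, which suffices. \qed

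\subsection{Proof of Theorem~\ref{thm:front}}
{\bf Part (i).} The upper bound is Lemma~\ref{lem:V}(f). By Lemma~\ref{lem:V}(d), $b\ge\lfloor t\rfloor$, which settles the lower bound for bounded $D$. For $\tau\ge1$ we have $\E(\Pi_\tau-\tau-\sqrt\tau)^+=\Omega(\sqrt\tau)$. This exceeds $\eps\tau$ if $\tau\le cD^2$, for a small constant $c$. So $b\ge\tau+\sqrt\tau-1$ in that range. For larger $\tau$, apply Lemma~\ref{lem:V}(d) from time $cD^2$.

\medskip\noindent{\bf Part (ii).} This is Lemma~\ref{lem:shape}(a), since $\tau\le2t$.

\medskip\noindent{\bf Part (iii).} Put $x=\ln(D^2/t)$. Then $x\to\infty$, $x=o(t)$ and $\tau-t=o(\sqrt t)$. Lemma~\ref{lem:V}(f) with $\lambda=\sqrt{x/\tau}$ gives $b\le\tau+(1+o(1))\sqrt{\tau x}$. For fixed $0<\alpha<1$ and $y=\lfloor\tau+\alpha\sqrt{\tau x}\rfloor$, the moderate deviation estimate for Poisson variables gives
\[
\E(\Pi_\tau-y)^+\ge\sqrt\tau\,\Pr(\Pi_\tau\ge y+\sqrt\tau)=\sqrt\tau\,e^{-(\alpha^2+o(1))x/2}.
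\]
This eventually exceeds $\eps\tau=(1+o(1))\sqrt\tau\,e^{-x/2}$, so $b\ge y$.

\medskip\noindent{\bf Part (iv).} By (i), we may assume $D\ge2$ and need only a lower bound. Let $\lambda_0$ be as in the proof of Lemma~\ref{lem:V}(f). Then $\lambda_0\le2$ and $\eps\ge\frac{\lambda_0}2(1-\frac{\lambda_0}3)$. So $\lambda_0\le6\eps$ and $1/\lambda_0\ge D/2-1$.

Let $X_h=\Pi_h-(1-\eps)h$, and let $\sigma_0$ be the first time that $X_h=-1$. Put $\sigma=\min\{\sigma_0,\tau\}$ and $\pi=\Pr(\sigma_0>\tau)$. Since $X_\sigma+1$ vanishes unless $\sigma_0>\tau$,
\[
\E(\Pi_\sigma-y)^+\ge\E(X_\sigma+1)-(y-t+1)\pi=\eps\E\sigma+1-(y-t+1)\pi .
\]
Hence $b\ge t+1/\pi-2$. The process $X$ has no downward jumps and tends to infinity, and $e^{-\lambda_0X_h}$ is a martingale. So from $x\ge-1$ it hits $-1$ with probability $e^{-\lambda_0(x+1)}$. Therefore
\[
\pi\le1-e^{-\lambda_0}+\E e^{-\eps X_\tau}\le\lambda_0+e^{-\eps^2\tau/2}\le\lambda_0+\eps^2 .
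\]
Thus $1/\pi\ge1/\lambda_0-1/4$, and $b\ge t+D/2-4$. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}
Given the load vector, the ball raises $\mu_y$ by one with probability $\nu_y/n$. So
\[
\E[e^{\pm\theta\hat\mu_y}\mid\mu]\le\exp\big(\pm\theta(\mu_y+p\nu_y)\big),\qquad p=(1\pm\theta)/n .
\]
For $j\ge1$ we have $\mu_y+j\nu_y\le\mu_{y-j}\le\mu_y+\nu_y+(j-1)n$. Hence
\[
P_p\mu_y-np^2/2\le\mu_y+p\nu_y\le P_p\mu_y .
\]
Finally, H\"older's inequality with the Poisson weights gives $\E\exp(\pm\theta P_p\mu_y)\le\exp(\pm\theta P_p\Phi_y^{\pm\theta})$. \qed

\subsection{Proof of Lemma~\ref{lem:maj}}
Postpone the deletions of $\mathcal B$ to the end of each round. For each ball, choose a uniform rank, and throw the ball into the bin of that rank in each process, ranking bins by decreasing load. The ball raises $\mu_y$ exactly when the rank is at most $\nu_y$. Suppose that $\mu^\A\le\mu^{\mathcal B}$. If $\mu^\A_y=\mu^{\mathcal B}_y$, then $\nu^\A_y\le\nu^{\mathcal B}_y$. So each throw preserves the order.

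Let $\hat\mu$ be the sequence after the $d$ throws of round $r$. By (\ref{eq:round}), $\mu_y(r)=\max\{\mu_y(r-1),\hat\mu_y-s\}$ for $\A$. For $\mathcal B$, the left side is at least the right side. So the deletions preserve the order too. \qed

\subsection{Proof of Lemma~\ref{lem:crude}}
Let $\tilde x_i$ be the load of bin $i$ minus the average. Put $\Gamma=\sum_i\cosh(\alpha\tilde x_i)$, where $\alpha=c/D$ for a small constant $c$. Let $I$ be a uniform bin, let $S=\sinh(\alpha\tilde x_I)$, and let $S_1,S_2,\dots$ be independent copies of $S$. All expectations in the next two paragraphs are conditional on the current loads.

Let $\Delta_i$ be the change of $\tilde x_i$ in group $j$. Then $|\Delta_i|$ is at most $d_j/n$ plus the number of balls thrown into bin $i$. So $\E[\Delta_i^2e^{|\Delta_i|}]=O(D/n)$. By the deletion rule,
\[
\sum_i\E\Delta_i\sinh(\alpha\tilde x_i)=\E S-\E\max_{l\le d_j}S_l\le-\tfrac12\E|S_1-S_2| .
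\]

Let $g$ be a median of $\tilde x_I$, and put $Q=\E|S-\sinh(\alpha g)|$. Then $Q\le\E|S_1-S_2|$. We claim that $\E|S|\le3Q$, and by symmetry we may assume $g\ge0$. We have $\E\tilde x_I^-=\E\tilde x_I^+\ge g/2$ and $\Pr(\tilde x_I<0)\le1/2$. Jensen's inequality gives $Q\ge\E\sinh(\alpha\tilde x_I^-)\ge\frac12\sinh(\alpha g)$, which proves the claim. Since $\E|S|\ge\Gamma/n-1$, Taylor's formula bounds the expected change of $\Gamma$ by
\[
-\frac\alpha6\Big(\frac\Gamma n-1\Big)+O\Big(\frac{\alpha^2D}n\Big)\Gamma\le-\frac{\alpha\Gamma}{12n}+\frac\alpha6 .
\]

By induction, $\E\Gamma\le2n$ after every group. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
Condition on the state before group $j$, and write $\mu,\nu,W$ for the values at that time. Let $X$ be the number of balls of the group that land in the $\nu_y$ bins of load at least $y$. Let $Z$ be the number of its balls of height greater than $y$. Then $\mu_y(j)\le\mu_y+Z-\mathbf 1_{X>0}$.

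Redirecting a ball from another bin to one of these $\nu_y$ bins cannot lower $Z$. So $\E[e^{\theta Z}\mid X]$ is nondecreasing in $X$, while $e^{-\theta\mathbf 1_{X>0}}$ is nonincreasing. Also $\Pr(X>0)\ge H_a(\nu_y/n)$. Chebyshev's association inequality and Lemma~\ref{lem:ball} give
\begin{equation}\label{eq:mgf}
\E e^{\theta\mu_y(j)}\le\E e^{\theta(\mu_y+Z)}\,\E e^{-\theta\mathbf 1_{X>0}}\le e^{\theta T_j\mu_y}.
\end{equation}

Put $\Delta=\mu-W$, $w_y=W_{y-1}-W_y$ and $p_i=\Pr(\Pi_{\delta_j}=i)$. Define
\[
c_y=\frac{1-\theta}n\int_0^1H_a'\Big(\frac{(1-v)w_y+v\nu_y}n\Big)dv .
\]
Then $0\le c_y\le a/n\le p_1$, because $e^{-\delta_j}\ge3/4$. Moreover $c_y$ is nondecreasing in $y$, because $H_a$ is concave and both $\mu$ and $W$ are admissible. We have
\[
T_j\mu_y-T_jW_y=\sum_{i\ge0}\pi_{y,i}\Delta_{y-i},
\]
where $\pi_{y,0}=p_0+c_y$, $\pi_{y,1}=p_1-c_y$, and $\pi_{y,i}=p_i$ for $i\ge2$. These weights are nonnegative, and
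\[
\sum_i\pi_{y,i}=1,\qquad\sum_i\pi_{y+i,i}=1+c_y-c_{y+1}\le1 .
\]

Let $\Psi_j=\sum_{y=Y_j}^{y^*}e^{\theta(\mu_y(j)-W_y(j))}$. Suppose that the inequalities defining $\mathcal E$ hold at step $j-1$. By (\ref{eq:mgf}) and Jensen's inequality, the conditional expectation of $\Psi_j$ is at most
\[
e^{\theta\zeta_j}\sum_{y=Y_{j-1}}^{y^*}\sum_{i\ge0}\pi_{y,i}e^{\theta\Delta_{y-i}}\le e^{\theta\zeta_j}\big(\Psi_{j-1}+O(n^2)\big).
\]
Indeed, the terms with $y-i\ge Y_{j-1}$ sum to at most $\Psi_{j-1}$. For each $y$, the other terms sum to at most $\sum_ip_ie^{12i}=O(1)$.

Since $\Psi_0\le n^2+1$, iteration gives $\E[\Psi_J\mathbf 1_{\mathcal E}]=O(n^4)$. The lemma follows from Markov's inequality at the threshold $e^{10L}=n^{10}$. \qed

\subsection{Proof of Lemma~\ref{lem:bar}}
Admissibility follows from Lemma~\ref{lem:V}(a). Part (b) follows from $V'_y(\tau)\ge((1-\eps')\tau-y)^+$ and Jensen's inequality. For (c), note that $\ln(1/\eps')\le2\ln D$. So Lemma~\ref{lem:shape}(b) bounds the quantity in (c) by $O(\eps'n)\,\E e^{(|\xi|+\Pi_1)/(2K)}=O(N)$.

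It remains to prove (a). Since $\delta_j+\eta_{j-1}=\delta+\eta_j\le1$, Lemma~\ref{lem:V}(c) gives
\begin{equation}\label{eq:step}
P_{\delta_j}W_y(j-1)\le W_y(j)+(1-\theta)(1-3\kappa/4)\Pr\big(y-y_0+\xi-\Pi_1\le b'(j\delta)+1\big).
\end{equation}
So $\zeta_j=1$ is always allowed. We use this value when $b'(j\delta)\ge b'((j-1)\delta)+2$. By (\ref{eq:growth}) and $\delta=O(L^{-4})$, such a jump cannot occur when $(j-1)\delta\ge1$. Hence it occurs at most $b'(2)=O(L)$ times.

For every other $j$ we show that $\zeta_j=0$ is allowed. Put
\[
x=y_0+b'((j-1)\delta)-y,\qquad\psi=\Pr(\xi\le x+2+\Pi_1),\qquad w=\frac{W_{y-1}(j-1)-W_y(j-1)}n .
\]
By (\ref{eq:step}), it suffices to prove that $H_a(w)\ge(1-3\kappa/4)\psi$.

Let $a'=\lfloor D\rfloor/2$. Then $a'\ge1$, $a'\eps'\ge1/4$ and $H_a=H_{3/2}\circ H_{a'}$. We have $w\ge(1-\kappa)\E u'_{y-y_0+\xi}((j-1)\delta)$. Concavity of $H_{a'}$ and Lemma~\ref{lem:V}(b) give
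\[
H_{a'}(w)\ge(1-\kappa)\varphi,\qquad\varphi=\E\big[1-e^{-(x-\xi)^+/4}\big]=\Pr(\xi\le x-G),
\]
where $G$ is independent of $\xi$ and $\Pr(G>i)=e^{-i/4}$ for $i\ge0$.

Write $\omega(p)=(1-p)/p$, a decreasing function. Shifting $x$ by $i$ changes each of $\Pr(\xi\le x)$ and $\Pr(\xi>x)$ by a factor of at most $e^{|i|/K}$. The expectations $\E e^{\pm G/K}$ and $\E e^{\pm(2+\Pi_1)/K}$ tend to $1$ as $K\to\infty$. So we can fix an absolute constant $K$ for which $\omega(\varphi)\le\frac43\omega(\psi)$ for all $x$.

Bernoulli's inequality gives $\omega(H_{3/2}(p))\le\frac23\omega(p)$. Since $\kappa\le1/9$,
\[
\omega(H_a(w))\le\frac23\,\omega((1-\kappa)\varphi)=\frac23\cdot\frac{\omega(\varphi)+\kappa}{1-\kappa}\le\omega(\psi)+\frac{3\kappa}4\le\omega\big((1-3\kappa/4)\psi\big).
\]
This is the required inequality. \qed

\section{Conclusion and Future Work}\label{sec:con}
For $n$ balls, the maximum load of $(k,d)$-choice is now known up to an additive constant for all $k<d\le n$. The same holds for every $m\ge n$ when $D\le(n/\ln^2n)^{1/3}$. For larger $D$, up to $n/\ln^4n$, the gap is known up to a factor $1+o(1)$. In the range of Corollary~\ref{cor:heavy}, the long-run gap is $D/2$ plus the double logarithm of $(d-k+1)$-choice, up to a constant.

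Two questions remain. First, Theorem~\ref{thm:main} does not cover $D>n/\ln^4n$, where we have treated only $m=n$. Second, we do not know how large $D$ can be before the gap stops being concentrated within a constant. We expect the threshold to be near $\sqrt n$, but our proof reaches only about $n^{1/3}$.

\end{document}
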